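\documentclass[3p,fleqn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}[theorem]{Method}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cnt}{\mathsf{n}}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\journal{}

\begin{document}

\begin{frontmatter}
\title{On the best semi-convergence factor of GSTS iteration methods with banded plus low-rank Schur complement approximations for the Stokes problem on the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dou, Yang and Wu [arXiv:1402.5480] proved semi-convergence of the generalized skew-Hermitian triangular splitting (GSTS) method for singular saddle-point problems. They tested it, with several approximations $B$ of the Schur complement, on the marker-and-cell Stokes system on an $l\times l$ grid of the unit square. For that system we determine how much can be gained by choosing $B$ and the three fixed parameters in the best way. We allow every positive definite $B$, and every semi-definite $B$ with the null space of the Schur complement, such that $B$ or $B^{\dag}$ is the sum of a matrix coupling only grid lines at distance at most $R$ and a matrix of rank at most $r$. If $(r+1)R/l\to0$ and $r/\ln(l/R)\to\alpha\in[0,\infty]$, the best semi-convergence factor tends to $(1-\sqrt{\Psi})/(1+\sqrt{\Psi})$, where $\Psi=1/2-\pi\alpha/(8\sinh(\pi^2\alpha/8))$. In particular, no $B$ of bandwidth $o(l^2)$ is asymptotically better than a multiple of the identity, which gives $0.402\ldots$, and the limit cannot fall below $3-2\sqrt2$ while $(r+1)R=o(l)$. This range is sharp in order, since the best factor is always $O(l/((r+1)R))$.

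\noindent\emph{MSC:} 65F08; 65F10; 65N22
\end{abstract}
\begin{keyword}
singular saddle-point problems; skew-Hermitian triangular splitting; semi-convergence factor; Schur complement; banded preconditioner; lower bound
\end{keyword}
\end{frontmatter}

\section{Introduction}
We study the consistent singular saddle-point system
\begin{equation}\label{sys}
\begin{pmatrix} M&E\\-E^*&0\end{pmatrix}\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix}
\end{equation}
produced by the marker-and-cell (MAC) scheme \cite{HW} for the Stokes equations on the unit square, with prescribed boundary velocity and $l\times l$ cells. The matrix $M$ is positive definite, and the null space of $E$ consists of the constant pressures.

Krukier, Krukier and Ren \cite{KKR} introduced the generalized skew-Hermitian triangular splitting (GSTS) method for nonsingular systems of this form. Dou, Yang and Wu \cite{DYW} extended it to rank deficient $E$ as follows, where $\dag$ denotes the Moore-Penrose inverse.
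\begin{method}\label{met}(The GSTS iteration method)
Fix $\omega_1,\omega_2\ge0$, not both zero, $\tau>0$, and an approximation $B$ of the Schur complement $S_M=E^*M^{-1}E$. For $k=0,1,\ldots$ set
\begin{align*}
u_2^{(k+1)}&=u_2^{(k)}+\tau B^{\dag}\bigl[\omega_1E^*M^{-1}(f_1-Eu_2^{(k)})+(1-\omega_1)E^*u_1^{(k)}+f_2\bigr],\\
u_1^{(k+1)}&=(1-\tau)u_1^{(k)}+M^{-1}\bigl[E\bigl((\omega_2-\tau)u_2^{(k)}-\omega_2u_2^{(k+1)}\bigr)+\tau f_1\bigr].
\end{align*}
\end{method}
As in \cite{DYW}, $B$ is either Hermitian positive definite, or Hermitian positive semi-definite with the same null space as $E$. We call such matrices \emph{admissible}. Sufficient conditions for semi-convergence are given in \cite{DYW} for both types. The experiments there use the MAC system with $l=25$, and compare $B=S_M$ with $B=I+E^*P^{-1}E$ for the diagonal or tridiagonal part $P$ of $M$. The first choice is dense and converges in three steps. The others are banded and slower. This raises the question of how much of the gap could be closed by a better $B$ of comparable structure.

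For a given $B$, little remains to be gained. The optimal factor of the generalized SOR method, a special case of Method \ref{met}, is known \cite{BPW,ZBY}, and additional parameters do not improve it in closely related methods \cite{LM}. Much is also known about the standard choice $B=I$, which is governed by the inf-sup constant. For the continuous problem on the square, the square of this constant is at most $1/2-1/\pi$ \cite{Stoyan}. The essential spectrum of the Schur complement is $[1/2-1/\pi,1/2+1/\pi]\cup\{1\}$ \cite{CCDL}, and Liu \cite{Liu} recently proved that there is no eigenvalue below it. These results concern a single preconditioner and do not limit what other matrices $B$ can achieve. Optimization over all preconditioners with a given sparsity pattern was studied numerically, for scalar elliptic problems, by Greenbaum and Rodrigue \cite{GR}. We know of no earlier solution of such a problem for the Stokes Schur complement.

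In this work we solve it asymptotically. Let $\gopt(l,R,r)$ be the infimum of the semi-convergence factor over all parameters and all admissible $B$ such that $B$ or $B^\dag$ couples only grid lines at distance at most $R\ge1$, apart from a term of rank at most $r\ge0$. We prove that along any sequence with
\begin{equation}\label{regime}
\frac{(r+1)R}{l}\to0,\qquad \frac{r}{\ln(l/R)}\to\alpha\in[0,\infty],
\end{equation}
we have
\begin{equation}\label{law}
\gopt(l,R,r)\to\frac{1-\sqrt{\Psi(\alpha)}}{1+\sqrt{\Psi(\alpha)}},\qquad
\Psi(\alpha)=\frac12-\frac{\pi\alpha}{8\sinh(\pi^2\alpha/8)},
\end{equation}
where $\Psi(0)=1/2-1/\pi$ and $\Psi(\infty)=1/2$. We also prove that $\gopt(l,R,r)=O(l/((r+1)R))$ for all $l\ge2$, $R$ and $r$. The lower bound in \eqref{law} puts no restriction on the size or the smoothness of the entries of $B$. Its proof changes the sign of a pressure on alternate stripes of the grid. For a suitable pressure the quadratic form of $B$ does not detect this change, while that of $S_M$ does.

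Section \ref{sec2} fixes the notation and reduces the problem to a condition number. Section \ref{sec3} collects the spectral facts about $S_M$ that we need. The lower bound is proved in Section \ref{sec4}, and matrices attaining it are constructed in Section \ref{sec5}. Section \ref{sec6} applies the results to the methods tested in \cite{DYW}, and Section \ref{sec7} concludes.

\section{Basic concepts and lemmas}\label{sec2}
Inequalities between Hermitian matrices refer to their quadratic forms. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm. Implied constants never depend on $l$, $R$, $r$, $B$, the viscosity $\nu$, or the cutoff $N$ introduced below.

\subsection{The MAC matrices and the classes of matrix $B$}
Let $l\ge2$ and $h=1/l$. Define $D\in\mathbb R^{(l-1)\times l}$ by $(Dy)_i=y_{i+1}-y_i$, and put
\[
L_N=D^TD,\qquad L_D=L_N+\diag(2,0,\ldots,0,2),\qquad L=L_N\otimes I+I\otimes L_N .
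\]
The subscripts stand for Neumann and Dirichlet. Both $L_N$ and $L_D$ are tridiagonal with spectrum in $[0,4]$, and $L_D$ is nonsingular. With lexicographic ordering and the usual reflection of the tangential velocity at the walls, the MAC matrices are
\[
M=\frac{\nu}{h^2}\begin{pmatrix}DD^T\otimes I+I\otimes L_D&0\\0&L_D\otimes I+I\otimes DD^T\end{pmatrix},\qquad
E=\frac1h\begin{pmatrix}D\otimes I\\ I\otimes D\end{pmatrix}.
\]
Therefore $S:=\nu S_M$ is the sum of two positive semi-definite matrices,
\begin{equation}\label{S}
S=(L_N\otimes I)(L_N\otimes I+I\otimes L_D)^{-1}+(I\otimes L_N)(L_D\otimes I+I\otimes L_N)^{-1}.
\end{equation}
Let $e$ be the constant pressure of norm one and let $\Pi=I-ee^*$.

Pressures are indexed by cells $(i_1,i_2)\in\{1,\ldots,l\}^2$. A matrix is \emph{$R$-banded} if its entry between $(i_1,i_2)$ and $(i_1',i_2')$ vanishes whenever $|i_1-i_1'|>R$. Nothing is required in the second direction. Every matrix of half-bandwidth $b$ in the usual sense is $\lceil b/l\rceil$-banded. For integers $R\ge1$ and $r\ge0$, let $\mathscr B(l,R,r)$ be the set of admissible $B$ such that $B$ or $B^\dag$ is the sum of an $R$-banded matrix and a matrix of rank at most $r$.

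Let $\mathcal G$ be the iteration matrix of Method \ref{met}. Its semi-convergence factor $\gamma(\mathcal G)$ is the largest modulus of an eigenvalue other than $1$. We define
\[
\gopt(l,R,r)=\inf\{\gamma(\mathcal G): B\in\mathscr B(l,R,r),\ \omega_1,\omega_2,\tau\text{ as in Method \ref{met}}\}.
\]

\subsection{The best parameters for a given matrix $B$}
For admissible $B$, the matrix $B^\dag S_M$ is diagonalizable, with null vector $e$ and $l^2-1$ positive eigenvalues. Let $\kappa(B)$ be the ratio of the largest to the smallest of these. The next lemma is known in substance \cite{BPW,ZBY,LM}; we include a short proof.

\begin{lemma}\label{lem:par}
Let $B$ be admissible. Method \ref{met} is semi-convergent if and only if $\gamma(\mathcal G)<1$, and
\[
\gamma(\mathcal G)\ge\frac{\sqrt{\kappa(B)}-1}{\sqrt{\kappa(B)}+1}.
\]
Equality holds for a suitable positive multiple of $B$ and suitable parameters.
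\end{lemma}
\begin{proof}
The space splits into the following invariant subspaces of $\mathcal G$. On $\mathrm{null}(E^*)\times\{0\}$ the eigenvalue is $1-\tau$. The null vector $(0,e)$ of \eqref{sys} is fixed. Each eigenpair $B^\dag S_Mz=\mu z$ with $\mu>0$ gives a plane spanned by $(M^{-1}Ez,0)$ and $(0,z)$, on which the eigenvalues $\lambda_1,\lambda_2$ are the roots of
\[
(\lambda-1)^2+\tau\bigl(1+(\omega_1+\omega_2-\omega_1\omega_2)\mu\bigr)(\lambda-1)+\tau^2\mu .
\]
Thus $(1-\lambda_1)(1-\lambda_2)=\tau^2\mu\ne0$, so the eigenvalue $1$ of $\mathcal G$ is simple and the first claim follows. If $\gamma=\gamma(\mathcal G)<1$, then $(1-\gamma)^2\le\tau^2\mu\le(1+\gamma)^2$ for every $\mu$, which gives the inequality.

Conversely, let $0\le\rho<1$ and suppose that
\begin{equation}\label{choice}
\omega_1=\tau=1-\rho^2,\qquad \omega_2=0,\qquad (1-\rho)^2\le\tau^2\mu\le(1+\rho)^2\quad\text{for all }\mu .
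\end{equation}
The polynomial becomes $\lambda^2-(1+\rho^2-\tau^2\mu)\lambda+\rho^2$, whose roots have modulus $\rho$. Hence $\gamma(\mathcal G)=\rho$. When $\rho$ is the stated bound, \eqref{choice} can be arranged by scaling $B$.
\end{proof}

Since $\mathscr B(l,R,r)$ is closed under positive scaling, it remains to minimize $\kappa(B)$.

\section{The spectrum of the Schur complement}\label{sec3}
Put
\[
\sigma_*=\frac12-\frac1\pi,\qquad g(t)=\frac{t}{2\sinh(\pi t/2)} .
\]
The function $g$ decreases strictly from $1/\pi$ to $0$ on $[0,\infty)$, and $\Psi(\alpha)=1/2-g(\pi\alpha/4)$.

\subsection{A factorization of $\Pi-S$}
It is known that $\Pi-S$ has rank at most $4(l-1)$; see Pimanov et al.\ \cite{PMOI}. We need an explicit form of this fact. Set
\[
\theta_m=\frac{m\pi}{2l},\quad s_m=\sin\theta_m=\sinh\eta_m,\quad c_m=\cos\theta_m,\quad d_{mn}=s_m^2+s_n^2 .
\]
For $0\le m<l$, let $\phi_m$ be the unit vector obtained by normalizing $(\cos(2i-1)\theta_m)_{i=1}^l$. Then $L_N\phi_m=4s_m^2\phi_m$. The first entry of $\phi_m$ is $z_m$, where $z_0=l^{-1/2}$ and $z_m=(2/l)^{1/2}c_m$ for $m\ge1$, and its last entry is $(-1)^mz_m$. In this basis $L_D/4$ splits into an even and an odd block, each of the form $\diag(s_n^2)+zz^T$.

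For $1\le m<l$ and $j\in\{0,1\}$, define
\[
C_{m,j}=1+\sum_{n\equiv j}\frac{z_n^2}{d_{mn}},\qquad
f_{m,j}=\frac{s_m}{\sqrt{C_{m,j}}}\sum_{n\equiv j}\frac{z_n}{d_{mn}}\,\phi_m\otimes\phi_n ,
\]
where $0\le n<l$ and congruences are modulo $2$. Let $f'_{m,j}$ be $f_{m,j}$ with the tensor factors exchanged. The Sherman-Morrison formula gives
\begin{equation}\label{SM}
\sum_{j}f_{m,j}f_{m,j}^T=\phi_m\phi_m^T\otimes4s_m^2\bigl[(4s_m^2I+L_N)^{-1}-(4s_m^2I+L_D)^{-1}\bigr].
\end{equation}
Let $F$ be the matrix whose $4(l-1)$ columns are the $f_{m,j}$ and $f'_{m,j}$. We call $m$ the \emph{frequency} of such a column. Sum \eqref{SM} and its mirror image over $m$. The terms containing $L_N$ add up to $\Pi$, so \eqref{S} yields
\begin{equation}\label{fact}
S=\Pi-T,\qquad T=FF^T,\qquad F^Te=0 .
\end{equation}

The vectors $f_{m,j}$ are mutually orthogonal, and so are the $f'_{m,j}$. Moreover,
\begin{equation}\label{K}
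f_{m,j}^Tf'_{n,j'}=\frac{K_{mn}}{\sqrt{C_{m,j}C_{n,j'}}},\qquad K_{mn}=\frac2l\,\frac{s_mc_ms_nc_n}{d_{mn}^2},
\end{equation}
if $n\equiv j$ and $m\equiv j'$, and the product is zero otherwise. Thus $F^TF$ is a direct sum of four blocks, one for each pair $(j,j')$.

Let $\vartheta_0=\coth$ and $\vartheta_1=\tanh$. We claim that, with $\eta=\eta_m$,
\begin{equation}\label{CG}
C_{m,j}=\vartheta_j(l\eta)\coth\eta,\qquad
C_{m,j}\|f_{m,j}\|^2=\frac{\vartheta_j(l\eta)}{2\sinh\eta\cosh\eta}-\frac l2\vartheta_j'(l\eta).
\end{equation}
Indeed, $C_{m,j}=l^{-1}\cosh^2\eta\sum_n(\sinh^2\eta+s_n^2)^{-1}$, where $n$ now runs over the $l$ integers in $(-l,l]$ with $n\equiv j$. Over the same range, $\prod_n(\sinh^2\eta+s_n^2)$ equals $4^{1-l}\sinh^2l\eta$ for $j=0$ and $4^{1-l}\cosh^2l\eta$ for $j=1$. Logarithmic differentiation gives the first formula for every $\eta>0$. Applying $-\frac12\tanh\eta\,\partial_\eta$ to it gives the second.

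\subsection{A bound for every mesh}
The next lemma is an auxiliary discrete counterpart of Liu's theorem \cite{Liu}, whose proof applies a telescoping Schur estimate after a conformal mapping. We apply the Schur test to $F^TF$. Row-sum estimates of this kind are classical in the superposition method for rectangles \cite{Mel}.

\begin{lemma}\label{lem:unif}
For every $l\ge2$ we have $\|F^TF\|\le1-\sigma_*$, and hence $\sigma_*\Pi\le S\le\Pi$.
\end{lemma}
\begin{proof}
Put $Q_{m,j}=C_{m,j}(1-\sigma_*-\|f_{m,j}\|^2)$, and let $w_1=2/3$ and $w_m=1$ for $m\ge2$. By \eqref{K} and the inequality $2|a_mb_n|\le(w_n/w_m)a_m^2+(w_m/w_n)b_n^2$, it suffices to prove
\begin{equation}\label{test}
\sum_{1\le n<l,\ n\equiv j}K_{mn}w_n\le Q_{m,j}w_m .
\end{equation}
We first remove the dependence on $l$ by showing that
\begin{equation}\label{comp}
K_{mn}\le\frac{8l}{\pi^2}k_{mn},\qquad Q_{m,j}\ge\frac{8l}{\pi^2}\xi_{m,j},
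\end{equation}
where
\[
k_{mn}=\frac{mn}{(m^2+n^2)^2},\qquad
\xi_{m,j}=\frac{\vartheta_j(\pi m/2)}{4m}+\frac{\pi^2}{16}\vartheta_j'(\pi m/2).
\]
We use the classical inequalities $\cos x\le(\sin x/x)^3$ on $(0,\pi/2]$ and $\cosh x\le(\sinh x/x)^3$ on $(0,\infty)$. They also show that, on these intervals, $\csc^2x-x^{-2}$ increases and $x^{-2}-\csch^2x$ decreases from $1/3$.

For $m\le n$ we have $d_{mn}\ge(s_n/\theta_n)^2(\theta_m^2+\theta_n^2)$, $s_mc_m\le\theta_m$ and $s_nc_n\le\theta_n(s_n/\theta_n)^4$. By symmetry, this proves the first part of \eqref{comp}. For the second, put $x=l\eta_m$ and $x_0=l\theta_m=\pi m/2$, so that $x\le x_0$. By \eqref{CG},
\[
\frac{Q_{m,j}}l=\frac{\vartheta_j(x)\coth\eta_m}{\pi l}+\frac{\vartheta_j(x)\tanh\eta_m}{2l}+\frac{\vartheta_j'(x)}2 .
\]
The first term is at least $\vartheta_j(x)/(\pi x)\ge\vartheta_j(x_0)/(\pi x_0)$. We need the other two to add up to at least $\vartheta_j'(x_0)/2$. For $j=1$ this holds because $\sech^2$ decreases. For $j=0$ it follows from $\coth x\ge1$ and
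\[
\csch^2x-\csch^2x_0\le\frac{\eta_m^{-2}-\theta_m^{-2}}{l^2}\le\frac1{l^2}\Bigl(\frac13+1-\frac4{\pi^2}\Bigr)<\frac1{l^2}\le\frac{\tanh\eta_m}l .
\]
Here we used $\csch\eta_m=\csc\theta_m$ and $l\tanh\eta_m\ge ls_1/\sqrt2\ge1$. This proves \eqref{comp}.

It remains to show that $\Sigma_{m,j}:=\sum_{n\ge1,\,n\equiv j}k_{mn}w_n\le\xi_{m,j}w_m$. For $n\ge2$,
\[
k_{mn}\le\frac m4\Bigl(\frac1{m^2+n(n-2)}-\frac1{m^2+n(n+2)}\Bigr),
\quad\text{so}\quad
\sum_{i\ge0}k_{m,n+2i}\le\frac{m}{4(m^2+n(n-2))}.
\]
For $m\ge2$ this gives
\begin{align*}
\Sigma_{m,1}&\le\frac{2m}{3(m^2+1)^2}+\frac m{4(m^2+3)}=\frac1{4m}-\frac{(m^2-3)^2}{12m(m^2+3)(m^2+1)^2},\\
\Sigma_{m,0}&\le\frac{2m}{(m^2+4)^2}+\frac m{4(m^2+8)}=\frac1{4m}-\frac{32}{m(m^2+8)(m^2+4)^2}\le\frac1{4m}-\frac8{3m^7}.
\end{align*}
These bounds suffice. Indeed, $\vartheta_1'=1-\vartheta_1^2$ gives $\xi_{m,1}\ge1/(4m)$, while $\xi_{m,0}\ge1/(4m)-2.5\exp(-\pi m)$ and $\exp(-\pi m)\le m^{-7}$. For $m=1$ we have $\xi_{1,1}=0.3272\ldots$ and $\xi_{1,0}=0.1561\ldots$, so
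\[
\Sigma_{1,1}\le\frac16+\frac3{100}+\frac1{64}<0.213<\frac23\xi_{1,1},\qquad
\Sigma_{1,0}\le\frac2{25}+\frac4{289}+\frac1{100}<0.104<\frac23\xi_{1,0}.
\]
Hence \eqref{test} holds.
\end{proof}

\subsection{The number of small eigenvalues}
Let $\cnt(\lambda,X)$ be the number of eigenvalues of a Hermitian matrix $X$ that exceed $\lambda$. By Weyl's inequalities, for Hermitian $X,Y$ and $\epsilon>0$,
\begin{equation}\label{weyl}
\cnt(\lambda+\epsilon,X+Y)\le\cnt(\lambda,X)+\epsilon^{-2}\|Y\|_{\HS}^2 .
\end{equation}
The same holds for counts of singular values of compact operators. We also use the following theorem of Kac, Murdock and Szeg\H o.

\begin{lemma}\cite{KMS}\label{lem:KMS}
Let $a$ be a real even function such that $a$ and $\hat a(t)=\int a(x)\exp(-\mathrm itx)\,dx$ are integrable on $\mathbb R$. Let $\lambda>0$, and suppose that $\{\hat a=\lambda\}$ has measure zero. As $\ell\to\infty$, the operator on $L^2(0,\ell)$ with kernel $a(x-y)$ has $\frac{\ell}{2\pi}\,\mathrm{meas}\{\hat a>\lambda\}+o(\ell)$ eigenvalues greater than $\lambda$.
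\end{lemma}

For an integer $N\ge1$, write $F=(F_<,F_\ge)$, where $F_<$ contains the columns of frequency less than $N$. The next lemma is a logarithmic counting law of the kind found by Widom for Hankel matrices \cite{Widom}.

\begin{lemma}\label{lem:count}
Let $l\to\infty$ and $N\to\infty$.
\begin{enumerate}
\item[(1)] For fixed $t>0$, $\cnt(1/2+g(t),F_<^TF_<)\le(4t/\pi+o(1))\ln N$, with equality if $N=o(l)$.
\item[(2)] For fixed $\lambda<1/2$ and $N=o(l)$, eventually $\cnt(\lambda,F_<^TF_<)\ge N$.
\item[(3)] $\|F_<^TF_\ge\|_{\HS}=O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $N\le l$, since otherwise $F_<=F$. Because $0.88m\le l\eta_m\le\pi m/2$, formulas \eqref{K} and \eqref{CG} give, uniformly for $1\le m,n<l$,
\begin{align*}
\|f_{m,j}\|^2&=\frac1{2(1+s_m^2)}+O(2^{-m}),\\
f_{m,j}^Tf'_{n,j'}&=2\mathcal K(m,n)\Bigl(1+O\Bigl(2^{-m}+2^{-n}+\frac{m^2+n^2}{l^2}\Bigr)\Bigr),\qquad
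\mathcal K(x,y)=\frac2\pi\frac{(xy)^{3/2}}{(x^2+y^2)^2},
\end{align*}
where $n\equiv j$ and $m\equiv j'$. Part (3) follows from $\sum_{m<N\le n}m^3n^{-5}=O(1)$.

Since $\mathcal K(x,y)=O(1/(x+y))$, the error terms above have bounded Hilbert-Schmidt norm. Each of the four blocks of $F_<^TF_<$ is therefore
\begin{equation}\label{block}
\frac12I+\begin{pmatrix}0&X\\X^T&0\end{pmatrix}-\Delta+Y,\qquad 0\le\Delta\le\frac{s_N^2}2I,\quad\|Y\|_{\HS}=O(1).
\end{equation}
Here $X=(2\mathcal K(m,n))$, and each of $m,n$ runs over one parity class in $[1,N)$.

The nonzero singular values of $X$ are those of the integral operator whose kernel is $\mathcal K(m,n)$ on $[m,m+2)\times[n,n+2)$ and zero elsewhere. This kernel differs from $\mathcal K\cdot1_{[1,N]^2}$ by $O(1)$ in $L^2$. Indeed, $|\nabla\mathcal K|=O((x+y)^{-2})$, and the two supports differ only in strips of width at most one. The substitution $x=\exp x'$, $y=\exp y'$ turns the operator with kernel $\mathcal K\cdot1_{[1,N]^2}$ into a unitarily equivalent convolution on $(0,\ln N)$, with
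\[
a(x')=\frac1{2\pi}\sech^2x',\qquad \hat a=g>0 .
\]
By Lemma \ref{lem:KMS}, \eqref{weyl} and the strict monotonicity of $g$, the matrix $X$ has $(t/\pi+o(1))\ln N$ singular values greater than $g(t)$. Part (1) now follows from \eqref{block} and \eqref{weyl}, because $\Delta\ge0$ always and $\|\Delta\|\to0$ when $N=o(l)$.

Finally, $\|X\|_{\HS}^2=O(\ln N)$. Under the hypotheses of (2), at most $O(\ln N)$ of the $4(N-1)$ eigenvalues can therefore be at most $\lambda$.
\end{proof}

\section{The lower bound for the semi-convergence factor}\label{sec4}
\subsection{The effect of changing signs on stripes}
We first show that $S$ acts almost as the identity on a slowly varying pressure whose sign has been changed on alternate stripes.

\begin{lemma}\label{lem:stripe}
Let $\delta\ge1/l$, and let $\epsilon=(R\delta)^{1/3}$ be sufficiently small. There are sets $I_+,I_-\subset\{1,\ldots,l\}$, at distance greater than $R$ from each other, with the following property. Let $\|y\|=1$ and $y^*Ly\le\delta^2$. Let $y_\pm$ agree with $y$ on the cells with $i_1\in I_\pm$ and vanish elsewhere. Then $u=y_++y_-$ and $v=y_+-y_-$ satisfy
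\[
\|y-u\|^2=O(\epsilon),\qquad v^*(I-S)v=O(\epsilon).
\]
\end{lemma}
\begin{proof}
Put $W=\lceil R/\epsilon\rceil$ and $k=\lceil R/\epsilon^2\rceil$. The quantities $R/W$, $W/k$, $W\delta$, $k\delta$ and $k/l$ are all $O(\epsilon)$. Cut the first $2W\lfloor l/(2W)\rfloor$ indices into consecutive intervals of length $W$. Delete the last $R$ indices of each, and assign the shortened intervals alternately to $I_+$ and $I_-$.

Let $y_i\in\mathbb C^l$ be the slice of $y$ with $i_1=i$. For any interval $J$, telescoping and the Cauchy-Schwarz inequality give
\begin{equation}\label{trace}
\max_{i\in J}\|y_i\|^2\le\frac1{|J|}\sum_{i\in J}\|y_i\|^2+2\Bigl(\sum_{i\in J}\|y_i\|^2\Bigr)^{1/2}\Bigl(\sum_{i,i+1\in J}\|y_{i+1}-y_i\|^2\Bigr)^{1/2}.
\end{equation}
Taking $J=\{1,\ldots,l\}$ shows that every slice has squared norm at most $3\delta$. The same holds for slices in the other direction. Summing \eqref{trace} over the intervals of length $W$, and allowing for fewer than $2W$ leftover indices, we obtain
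\[
\|y-u\|^2\le R/W+2R\delta+6W\delta=O(\epsilon).
\]

Now let $X=L_N\otimes I$, $Y=I\otimes L_D$ and $a=k^{-2}$. For scalars $x_1\ge0$ and $x_2>0$,
\[
\frac{x_2}{x_1+x_2}\le\frac a{x_1+a}+\frac{x_2}{x_2+a}.
\]
To see this, note that one term on the right suffices if $x_2\le a$ or $x_1\ge a$, and otherwise both exceed $1/2$. The matrices $X$ and $Y$ commute, and $S\ge X(X+Y)^{-1}$ by \eqref{S}. Hence
\begin{equation}\label{two}
v^*(I-S)v\le a\,v^*(X+aI)^{-1}v+v^*Y(Y+aI)^{-1}v .
\end{equation}

The first term in \eqref{two} equals $\min_w\{\|v-(D^T\otimes I)w\|^2+a\|w\|^2\}$. Let $b_i=|I_+\cap[1,i]|-|I_-\cap[1,i]|$, so that $|b_i|\le W$ and $b_0=b_l=0$. Choose $w_i=-b_iy_i$ for $1\le i<l$. The $i$th slice of $(D^T\otimes I)w$ is then $v_i+b_{i-1}(y_i-y_{i-1})$, the second summand being absent for $i=1$. So the first term is at most $W^2\delta^2+W^2/k^2=O(\epsilon)$.

The second term equals $\min_w\{\|v-w\|^2+k^2w^*Yw\}$. Take $w$ to be $v$ multiplied by the cutoff $\min\{1,(i_2-1)/k,(l-i_2)/k\}$. Since $w$ vanishes for $i_2\in\{1,l\}$, we have $w^*Yw=\|(I\otimes D)w\|^2$. The bound on slices and $\|(I\otimes D)v\|\le\delta$ give
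\[
\|v-w\|^2\le6k\delta,\qquad k^2w^*Yw\le2k^2\delta^2+12k\delta .
\]
Both are $O(\epsilon)$.
\end{proof}

\subsection{The conditions for $\kappa(B)$ to be large}
\begin{lemma}\label{lem:flip}
Let $\delta$ and $\epsilon$ be as in Lemma \ref{lem:stripe}. Let $V\subset e^\perp$ be a subspace of dimension at least $r+3$ whose unit vectors satisfy $y^*Ly\le\delta^2$ and $y^*Sy\le\sigma$. Then every $B\in\mathscr B(l,R,r)$ satisfies
\[
1/\kappa(B)\le\sigma+O(\sqrt\epsilon).
\]
\end{lemma}
\begin{proof}
Put $\bar H=\Pi B^\dag\Pi$ and $\bar B=\bar H^\dag$. If $B$ is singular, then $\bar B=B$. Otherwise $\bar B=B-Bee^*B/(e^*Be)$. Thus $\bar B-B$ and $\bar H-B^\dag$ have rank at most two. The positive eigenvalues of $B^\dag S$ are those of $S^{1/2}\bar HS^{1/2}$. After scaling $B$ we may therefore assume, with $\kappa=\kappa(B)$, that
\[
\kappa^{-1}S^\dag\le\bar H\le S^\dag,\qquad S\le\bar B\le\kappa S .
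\]

One of $\bar B$ and $\bar H$, which we call $A$, is $R$-banded up to a term of rank at most $r+2$. Its submatrix between the cells with $i_1\in I_+$ and those with $i_1\in I_-$ lies outside the band, and so has rank at most $r+2$. Since $\dim V\ge r+3$, there is a unit vector $y\in V$ such that this submatrix annihilates $y_-$. Then $y_+^*Ay_-=0$, and the vectors of Lemma \ref{lem:stripe} satisfy
\[
u^*Au=v^*Av,\qquad \|u\|^2=\|v\|^2=1-O(\epsilon).
\]
If $A=\bar B$, then
\[
1-O(\epsilon)\le v^*Sv\le v^*\bar Bv=u^*\bar Bu\le\kappa\,u^*Su\le\kappa\bigl(y^*Sy+O(\sqrt\epsilon)\bigr).
\]
If $A=\bar H$, we use $S^\dag\le I+\sigma_*^{-1}(I-S)$ and $\|S^\dag\|\le\sigma_*^{-1}$, which follow from Lemma \ref{lem:unif}. As $y\perp e$, we also have $y^*S^\dag y\ge1/(y^*Sy)\ge1$. Therefore
\[
1+O(\epsilon)\ge v^*S^\dag v\ge v^*\bar Hv=u^*\bar Hu\ge\kappa^{-1}u^*S^\dag u\ge\kappa^{-1}\Bigl(\frac1{y^*Sy}-O(\sqrt\epsilon)\Bigr).
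\]
Either chain proves the claim.
\end{proof}

Combining Lemmas \ref{lem:count} and \ref{lem:flip} gives the lower bound.

\begin{theorem}\label{thm:low}
Along any sequence satisfying \eqref{regime}, for any matrices $B\in\mathscr B(l,R,r)$ and any parameters,
\[
\liminf\kappa(B)\ge\frac1{\Psi(\alpha)},\qquad
\liminf\gamma(\mathcal G)\ge\frac{1-\sqrt{\Psi(\alpha)}}{1+\sqrt{\Psi(\alpha)}} .
\]
\end{theorem}
\begin{proof}
Put $\Lambda=\ln(l/R)$, which tends to infinity. If $\alpha<\infty$, fix $t>\pi\alpha/4$ and set $\lambda=1/2+g(t)$ and $N=\lceil l/(R\Lambda)\rceil$; then $\ln N\sim\Lambda$. If $\alpha=\infty$, fix $\lambda\in(1/4,1/2)$ and set $N=\lceil\sqrt{(r+1)l/R}\,\rceil$; then $N/(r+1)\to\infty$. In both cases $NR/l\to0$, and Lemma \ref{lem:count} shows that eventually $\cnt(\lambda,F_<^TF_<)\ge r+3$.

Let $V$ consist of the vectors $y=F_<w$, where $w$ lies in the complex span of the eigenvectors of $F_<^TF_<$ with eigenvalue greater than $\lambda$. Then $V\subset e^\perp$ and $\dim V\ge r+3$. For $y\in V$,
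\[
\|y\|^2\ge\lambda\|w\|^2,\qquad y^*Sy\le\|y\|^2-\|F_<^Ty\|^2\le(1-\lambda)\|y\|^2 .
\]
The vectors $f_{m,j}$ are mutually $L$-orthogonal, and
\[
f_{m,j}^TLf_{m,j}=4s_m^2(1-1/C_{m,j})\le(\pi m/l)^2 .
\]
The same holds for the $f'_{m,j}$. Since $\lambda>1/4$, it follows that $y^*Ly\le2(\pi N/l)^2\|w\|^2\le(9N/l)^2\|y\|^2$.

Lemma \ref{lem:flip} with $\delta=9N/l$ now gives $\limsup1/\kappa(B)\le1-\lambda$. Let $t\downarrow\pi\alpha/4$ in the first case and $\lambda\uparrow1/2$ in the second. The bound on $\gamma(\mathcal G)$ follows from Lemma \ref{lem:par}.
\end{proof}

\section{The matrices $B$ attaining the lower bound}\label{sec5}
We use the band to approximate the high-frequency part of $T$, and the low-rank term to correct the worst remaining eigenvalues.

\subsection{The banded part}
For an integer $N\ge1$, define $\chi(\beta)=\min\{1,\max\{0,2l\beta/(\pi N)-1\}\}$ on $[0,\pi]$, and put
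\[
T_\chi=\sum_{m,j}\chi(m\pi/l)\bigl(f_{m,j}f_{m,j}^T+f'_{m,j}f_{m,j}'^{\,T}\bigr).
\]
Then $0\le T_\chi\le T$. The weight equals one for $m\ge N$, so $T-T_\chi$ has rank at most $4(N-1)$.

\begin{lemma}\label{lem:band}
There is a real symmetric $R$-banded matrix $T_R$ with $\|T_\chi-T_R\|=O(l/(NR))$.
\end{lemma}
\begin{proof}
Write $x_i=2-2\cos\beta_i$ with $\beta_i\in[0,\pi]$. Let $\Phi(x_1,x_2)=\chi(\beta_1)x_1/(x_1+x_2)$, with value zero where $\chi$ vanishes. By \eqref{SM},
\begin{equation}\label{four}
T_\chi=\Phi(L_N\otimes I,I\otimes L_N)-\Phi(L_N\otimes I,I\otimes L_D)+\Phi(I\otimes L_N,L_N\otimes I)-\Phi(I\otimes L_N,L_D\otimes I).
\end{equation}
The derivatives of $x_1/(x_1+x_2)$ with respect to $\beta_1$ and $\beta_2$ are at most $2/\sqrt{x_1}$ in modulus, and $\sqrt{x_1}\ge N/l$ wherever $\chi\ne0$. Hence $\Phi$ extends to a function of $(\beta_1,\beta_2)$ that is even and $2\pi$-periodic in each variable and has Lipschitz constant $O(l/N)$.

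Convolve it in each variable with a Jackson kernel of degree at most $R$. This is a nonnegative even trigonometric polynomial with integral one and first absolute moment $O(1/R)$ \cite{DL}. The result is a polynomial $\Phi_R(x_1,x_2)$ of degree at most $R$ in each variable, with $|\Phi-\Phi_R|=O(l/(NR))$ on $[0,4]^2$.

Define $T_R$ by \eqref{four} with $\Phi_R$ in place of $\Phi$. The two arguments in each term commute, so the error bound follows from the spectral theorem. Since $L_N$ and $L_D$ are tridiagonal, $T_R$ is $R$-banded.
\end{proof}

\subsection{The low-rank part and the best factor}
Put $A_0=I-T=S+ee^*$. By Lemma \ref{lem:unif}, $A_0\ge\sigma_*I$. Since $\Pi A_0^{-1}\Pi=S^\dag$, we have for $0<a\le b$
\begin{equation}\label{equiv}
aA_0\le B\le bA_0\quad\Longrightarrow\quad\kappa(B)\le b/a .
\end{equation}

\begin{theorem}\label{thm:main}
For the MAC system \eqref{sys}, the limit \eqref{law} holds along every sequence satisfying \eqref{regime}.
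\end{theorem}
\begin{proof}
By Theorem \ref{thm:low} and Lemma \ref{lem:par}, it suffices to find matrices in $\mathscr B(l,R,r)$ with $\limsup\kappa(B)$ arbitrarily close to $1/\Psi(\alpha)$. For $\alpha=0$, take $B=I$ and use Lemma \ref{lem:unif}.

Let $\alpha>0$. Fix $0<t<\pi\alpha/4$, and put $\lambda=1/2+g(t)$ and $\sigma=1-\lambda$. With $\Lambda=\ln(l/R)$, take $N=\lceil\Lambda l/R\rceil$. Then $\ln N\sim\Lambda$ and $\|T_\chi-T_R\|\to0$. The matrix $A_1=I-T_\chi$ satisfies $A_1\ge A_0$ and
\[
A_0-\sigma A_1=\lambda I-(T-\sigma T_\chi)\ge\lambda I-\bigl(F_<F_<^T+\lambda F_\ge F_\ge^T\bigr).
\]
The matrix in the last parentheses has the same nonzero eigenvalues as
\[
\begin{pmatrix}F_<^TF_<&\sqrt\lambda\,F_<^TF_\ge\\ \sqrt\lambda\,F_\ge^TF_<&\lambda F_\ge^TF_\ge\end{pmatrix}.
\]
The lower right block has norm at most $\lambda(1-\sigma_*)$ by Lemma \ref{lem:unif}. The off-diagonal blocks have bounded Hilbert-Schmidt norm by Lemma \ref{lem:count}(3). Choose $t'\in(t,\pi\alpha/4)$ so close to $t$ that $1/2+g(t')>\lambda(1-\sigma_*)$. By \eqref{weyl} and Lemma \ref{lem:count}(1), the number of negative eigenvalues of $A_0-\sigma A_1$ is at most
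\[
\cnt\bigl(1/2+g(t'),F_<^TF_<\bigr)+O(1)\le(4t'/\pi+o(1))\Lambda,
\]
which is eventually at most $r$.

Thus all eigenvalues of $A_0^{-1/2}A_1A_0^{-1/2}$ are at least $1$, and at most $r$ of them exceed $1/\sigma$. Replacing the latter by $1$ gives a symmetric matrix $Z$ of rank at most $r$ with $A_0\le A_1-Z\le\sigma^{-1}A_0$. Set
\[
B=I-T_R-Z=(A_1-Z)+(T_\chi-T_R).
\]
This matrix is eventually positive definite, and so belongs to $\mathscr B(l,R,r)$. By \eqref{equiv}, $\kappa(B)\le1/\sigma+o(1)$. Finally, $\sigma\to\Psi(\alpha)$ as $t\uparrow\pi\alpha/4$.
\end{proof}

The same construction shows that the first condition in \eqref{regime} has the right order.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ such that, for the MAC system \eqref{sys} and all $l\ge2$, $R\ge1$ and $r\ge0$,
\[
\gopt(l,R,r)\le\frac{C\,l}{(r+1)R}.
\]
\end{theorem}
\begin{proof}
Since $\gopt<1$, we may assume that $l/((r+1)R)$ is small. Take $N=\lfloor r/4\rfloor+1$ and $B=I-T_R-(T-T_\chi)$. The last term has rank at most $r$, and $\|B-A_0\|=O(l/((r+1)R))$ by Lemma \ref{lem:band}. Now apply \eqref{equiv} and Lemma \ref{lem:par}.
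\end{proof}

\section{Consequences for particular GSTS methods}\label{sec6}
Table \ref{tab} lists some values of the limit \eqref{law}. They are evaluations of the formula, not results of experiments.

\begin{table}[h]
\caption{The limit of the best semi-convergence factor under \eqref{regime}}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
\hline\noalign{\smallskip}
$\alpha$&$0$&$1$&$2$&$3$&$4$&$\infty$\\
\hline\noalign{\smallskip}
$\Psi(\alpha)$&0.182&0.250&0.366&0.442&0.477&0.500\\
$\lim\gopt$&0.402&0.333&0.246&0.201&0.183&0.172\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

\begin{corollary}\label{cor}
Consider the MAC system \eqref{sys}, and let $\rho_*=(1-\sqrt{\sigma_*})/(1+\sqrt{\sigma_*})=0.402\ldots$.
\begin{enumerate}
\item[(a)] If $B$ is admissible and $B$ or $B^\dag$ has bandwidth $o(l^2)$, then $\liminf_{l\to\infty}\gamma(\mathcal G)\ge\rho_*$ for any parameters.
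\item[(b)] The choice $B=(1-\rho_*)^2\nu^{-1}I$, $\omega_1=\tau=1-\rho_*^2$, $\omega_2=0$ gives $\gamma(\mathcal G)=\rho_*$ for all $l\ge2$ and $\nu>0$.
\item[(c)] For each $0<\rho<3-2\sqrt2$ there are constants $c_\rho,C_\rho>0$ such that $\gopt(l,R,r)>\rho$ if $(r+1)R\le c_\rho l$, and $\gopt(l,R,r)<\rho$ if $(r+1)R\ge C_\rho l$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem \ref{thm:low} with $r=0$. In (b), Lemma \ref{lem:unif} shows that \eqref{choice} holds with $\rho=\rho_*$. The second half of (c) follows from Theorem \ref{thm:large}. If the first half failed, there would be a sequence with $(r+1)R/l\to0$ and $\gopt\le\rho$. A subsequence would satisfy \eqref{regime}, contradicting \eqref{law} because $\Psi\le1/2$.
\end{proof}

For $l\ge3$, neither $P=\diag(M)$ nor $P=\mathrm{tridiag}(M)$ couples velocities with different first indices. Hence $E^*P^{-1}E$ is $1$-banded. Part (a) therefore covers the methods called GSTS II, GSTS III, GSOR I and GSOR II in \cite{DYW}, as well as the singular choice $B=E^*P^{-1}E$ with these $P$. As the mesh is refined, none of them has a smaller limiting factor than the explicit choice in (b), however the parameters are tuned.

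The lower bounds also cover admissible sparse approximate inverses of limited range. They cover additive Schwarz preconditioners for $S_M$ as well, with $R$ the width of the subdomains in cells and $r$ the dimension of the coarse space.

\section{Conclusion}\label{sec7}
For the singular MAC Stokes system on the square, we found the limit of the best GSTS semi-convergence factor over banded plus low-rank approximations of the Schur complement, in the range $(r+1)R=o(l)$. Within this range, an asymptotic improvement on the identity requires rank of order at least $\ln(l/R)$, and the limit is never below $3-2\sqrt2$. Any smaller fixed positive factor is reached once $(r+1)R$ is a large enough multiple of $l$.

The lower bounds are asymptotic and do not predict iteration counts on a fixed grid such as $l=25$. They concern the stationary method with exact solves with $M$, and we make no claim about its acceleration by GMRES. The exact value of the best factor when $(r+1)R$ is comparable to $l$ remains open.

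\end{document}
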